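\documentclass[12pt]{article}
\usepackage[margin=1.2in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}

\def\E{\mathbb{E}}
\def\P{\mathbb{P}}
\def\Var{\mathrm{Var}}
\def\eps{\varepsilon}
\newcommand{\ind}[1]{\mathbf{1}_{\{#1\}}}

\begin{document}

\title{Social Learning with Endogenous Timing\\ on Undirected Regular Trees}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Agents with bounded, informative signals about a binary state watch their neighbors and choose when to take an irreversible action. Hann-Caruthers, Pan and Tamuz showed that patient agents learn in symmetric equilibria on directed regular trees, and asked whether they also do when observation is mutual. We show that they do: on the undirected regular tree of any degree at least three, the probability of a mistake in every symmetric equilibrium is of exact order $1-\delta$, where $\delta$ is the discount factor. The upper bound also holds in symmetric equilibria on acyclic directed Cayley graphs of nonamenable groups. On directed regular trees it holds in all equilibria, after averaging over many layers.
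\end{abstract}

\section{Introduction}

A farmer who is thinking of replanting an orchard can learn a good deal by waiting to see what nearby farmers do. They, in turn, are watching her. While she hesitates they grow more doubtful, and once she commits, their response comes too late to help her. Mutual observation thus creates an obstacle to learning that is absent when information travels in one direction.

We study this obstacle in the model of \citet*{HPT}. Each agent has a private signal of bounded strength about whether adopting is worthwhile, sees when her neighbors adopt, and decides when, if ever, to do so herself. Adoption cannot be undone, and the future is discounted by a factor $\delta$. Those authors establish a contrast between two networks. On the line, the probability of a mistake stays bounded away from zero as $\delta\to1$. On directed regular trees it tends to zero in symmetric equilibria. Their proof of the second result uses compactness and yields no rate, and they leave open whether the result extends to undirected regular trees or to other graphs of similar geometry.

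Our main result answers the question for undirected regular trees and identifies the rate. If the degree is at least three, then in every symmetric equilibrium the probability of a mistake lies between two positive multiples of $1-\delta$. Since the line is the regular tree of degree two, it is the only infinite undirected regular tree on which symmetric equilibria fail to aggregate information.

We also find when adoption takes place in these equilibria. If adopting is worthwhile, a patient agent is likely to do so within a bounded number of periods of a deterministic date of order $1/(1-\delta)$. To first order, this date depends on the most favorable possible signal, and not on the degree.

Our methods give two further results on directed networks. On directed trees in which everyone observes at least two others we drop the symmetry assumption, and bound the probability of a mistake on average along a random path. An example shows that averaging is necessary. We also show that patient agents learn in symmetric equilibria on all acyclic directed Cayley graphs of nonamenable groups, a class that includes many networks that are not trees.

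\subsection{Related literature}

The closest work is \citet{HPT}, whose Theorem~3 we strengthen. We know of no other progress on their question. Besides the model, we take from them three structural ideas: agents use thresholds, a neighbor's adoption is good news on a tree, and on a tree an adoption after the first period must be prompted by another adoption. We prove the versions that we need. The deviation in our Lemma~\ref{lem:mix} is a simpler relative of the two families of deviations in their proof.

Informational delay with publicly observed actions was studied by \citet{CG} and \citet{Chamley}. On networks, \citet{BMV} analyze adoption at exogenous times, including on undirected trees, and \citet{MST} consider reversible actions. Comparing an agent's payoff to that of an agent she can imitate is the improvement principle of \citet{BF} and \citet{ADLO}. Our main task is to replace this comparison in a setting where imitation does not secure the neighbor's payoff.

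Describing a neighbor by what he would do if the observer's action were held fixed is the dynamic cavity method \citep{KM,KT}, and \citet{HPT} use the same counterfactual. Our formula for the adoption thresholds has the ratio form of the index of \citet{Gittins}. The result on Cayley graphs relies on a known spectral gap for functions of i.i.d.\ variables \citep{Kesten,LN}.

\section{Model}

The game is that of \citet{HPT}. A state $\theta\in\{H,L\}$ is drawn uniformly, and we write $\P_\theta$, $\E_\theta$ and $\Var_\theta$ for conditioning on it. Each of countably many agents receives a signal $s_i$ in a standard Borel space. Signals are conditionally i.i.d. Let $\pi_i=\P[\theta=H\mid s_i]$, and let $a$ and $b$ be the smallest and largest points of its support. Throughout, signals are bounded and informative: $0<a<1/2<b<1$. To allow for mixing, $s_i$ includes an independent uniform random variable. The private odds are $Z_i=\pi_i/(1-\pi_i)$, and we measure informativeness by
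\[
\Delta=\P_H[Z_i>1]-\P_L[Z_i>1]=\E_L[(Z_i-1)^+]=\E_L[(1-Z_i)^+]>0 .
\]

Agent $i$ has a finite set $N_i$ of neighbors. In period $t=0,1,2,\dots$ she knows $s_i$ and her neighbors' actions in earlier periods, and may irreversibly adopt. If she adopts at time $\tau_i$, her utility is $\delta^{\tau_i}$ in state $H$ and $-\delta^{\tau_i}$ in state $L$, where $\delta\in(0,1)$. Never adopting corresponds to $\tau_i=\infty$ and gives zero. Equilibrium means Bayes--Nash equilibrium. The probability that $i$ is \emph{eventually correct} is
\[
p_i=\tfrac12\P_H[\tau_i<\infty]+\tfrac12\P_L[\tau_i=\infty].
\]

\subsection{Networks and symmetry}

In the \emph{undirected $d$-regular tree} each agent observes the $d$ agents adjacent to her. A \emph{directed tree} is a rooted tree in which agents observe their children. It is $d$-regular if everyone has $d\ge2$ children, and its layer $k$ consists of the agents at distance $k$ from the root.

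Given a group $\Gamma$ with a finite generating set $S$, the \emph{Cayley network} has $\Gamma$ as its set of agents, with $N_i=\{ig:g\in S\}$. It is \emph{acyclic} if it has no directed cycles. The group is \emph{nonamenable} if, in the underlying undirected graph, the number of edges leaving any finite set is at least a fixed positive multiple of the size of the set.

On a regular tree or a Cayley network, an equilibrium is \emph{symmetric} if all agents use the same, possibly mixed, strategy. In a Cayley network neighbors are labeled by the generators. On the undirected tree we require the mixed strategy to be invariant under relabeling the neighbors, so that the profile has all the symmetries of the tree.

\section{Results}

\subsection{Preliminary observations}

Several of our results concern all symmetric equilibria, so we first record that these exist.

\begin{proposition}\label{prop:exist}
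For every $\delta$, every regular tree (directed or undirected) and every Cayley network has a symmetric equilibrium.
\end{proposition}

\subsection{The probability of being eventually correct}

The following is our main result.

\begin{theorem}\label{thm:main}
Fix a private signal distribution and $d\ge3$. There are constants $0<c<C$ such that for every $\delta\in(0,1)$, in every symmetric equilibrium on the undirected $d$-regular tree,
\[
c\,(1-\delta)\le 1-p_i\le C\,(1-\delta).
\]
\end{theorem}

For the upper bound, we show that following the first neighbor to adopt and waiting for the second are both nearly optimal. This is possible only if the two rules are almost the same. The lower bound reflects a cascade: once the odds carried by a single adoption reach a large multiple of $1/(1-\delta)$, everyone follows it, and no more private information is added.

High accuracy comes at the price of a long wait.

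\begin{theorem}\label{thm:time}
In the setting of Theorem~\ref{thm:main}, define $T$ by $\delta^T=\E_H[\delta^{\tau_i}]$. There is a constant $C$, depending only on $d$ and the signal distribution, such that for all $k\ge1$,
\[
\P_H\big[\,|\tau_i-T|\ge k\,\big]\le C\Big(\frac1k+1-\delta\Big).
\]
As $\delta\to1$, uniformly over symmetric equilibria, $(1-\delta)T$ tends to $\log\frac{b}{2b-1}$ and expected utility tends to $\frac{2b-1}{2b}$.
\end{theorem}

At this date $T$, the most optimistic agent is asymptotically indifferent between adopting at once and waiting to learn the state. \citet{HPT} note the corresponding indifference for binary signals.

We turn to directed trees, where we can treat all equilibria.

\begin{theorem}\label{thm:directed}
Consider any equilibrium on a directed tree in which every agent has at least two children. Let $i_0$ be any agent, and let $i_{k+1}$ be a uniformly chosen child of $i_k$. Then for every $n\ge1$,
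\[
\frac1n\sum_{k=1}^n\E[1-p_{i_k}]\le\frac{16}{\Delta^3}\Big(1-\delta+\frac1n\Big).
\]
In particular, $1-p_i\le16\Delta^{-3}(1-\delta)$ in every symmetric equilibrium on a directed regular tree.
\end{theorem}

The averaging cannot be removed, and neither term in the bound can be improved by more than a constant factor.

\begin{proposition}\label{prop:tight}
Let signals be binary and match the state with probability $q\in(1/2,1)$. There is a $c>0$ such that for every $\delta$, the directed $d$-regular tree has an equilibrium in which, starting from the root, $\frac1n\sum_{k=1}^n\E[1-p_{i_k}]\ge c\,(1-\delta+1/n)$ for all $n\ge1$.
\end{proposition}

Finally, learning does not require the neighbors' actions to be conditionally independent.

\begin{theorem}\label{thm:cayley}
Fix a private signal distribution and an acyclic Cayley network of a nonamenable group. There is a constant $C$ such that $1-p_i\le C(1-\delta)$ for every $\delta$ and every symmetric equilibrium.
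\end{theorem}

An example is the product of $\mathbb{Z}$ with the free group on two generators, with the three standard generators. There, different neighbors of an agent share sources of information.

\section{Equilibria on directed networks}

This section introduces two lemmas that hold on every network, and explains why they suffice on directed trees.

Fix an equilibrium and an agent $i$. For $j\in N_i$, let $\sigma_j$ be the time at which $j$ would adopt if $i$ never did. These times do not depend on $s_i$, and they describe what $i$ sees until she adopts. Her options are therefore the stopping times of the filtration generated in period $t$ by $s_i$ and $(\sigma_j\wedge t)_{j\in N_i}$, where $\wedge$ denotes minimum and $\vee$ maximum. We call these stopping times \emph{rules}. Her equilibrium rule maximizes
\[
U(\rho)=\E_H[\delta^\rho]-\E_L[\delta^\rho],
\]
which is twice her expected utility.

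\begin{lemma}\label{lem:mix}
If $\rho$ and $\rho'$ are rules of agent $i$ that do not depend on $s_i$, then in both states
\[
\Delta\cdot\E_\theta\big|\delta^\rho-\delta^{\rho'}\big|\le 2U(\tau_i)-U(\rho)-U(\rho').
\]
\end{lemma}

The reason is that the agent can take the earlier of the two times when her signal is favorable, and the later one otherwise. If the rules are both nearly optimal and often differ, this deviation is profitable.

Write $D_i=\delta^{\tau_i}$. The second lemma says that an agent whose discounted adoption time is nearly determined by the state is likely to be correct.

\begin{lemma}\label{lem:var}
In every equilibrium, $1-p_i\le2\Delta^{-2}(\Var_H D_i+\Var_L D_i)$. Hence, for any $D'\in[0,1]$ that is conditionally independent of $D_i$,
\[
1-p_i\le2\Delta^{-2}\big(\E_H|D_i-D'|+\E_L|D_i-D'|\big).
\]
\end{lemma}

In a symmetric equilibrium on a directed tree, copying a child loses at most $1-\delta$. By Lemma~\ref{lem:mix}, any two children must then behave almost identically. Since they are conditionally independent, Lemma~\ref{lem:var} shows that they are likely to be correct. Without symmetry, the differences between the utilities of parents and children telescope along a path. On Cayley networks, a spectral gap takes the place of independence.

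\section{Equilibria on undirected regular trees}

On an undirected tree the first step of this argument fails. An agent who waits to copy $j$ sees $\sigma_j$ rather than $\tau_j$. She is copying someone whom she has deprived of information, and symmetry says nothing direct about the resulting payoff.

We use a counting identity instead. In a symmetric equilibrium, the two ends of an edge are equally likely to be first to adopt. This ties the probability that an agent has adopted to the number of her neighbors who have. Suppose that adoption is rare in the low state, so that two adoptions are nearly conclusive. The identity then implies that the losses from following the first adoption and from waiting for the second have a small sum. Lemma~\ref{lem:mix}, applied to these two rules, gives the rate $1-\delta$.

Most of the work lies in showing that adoption is indeed rare in the low state. We divide time in two. In the later part, a neighbor who has not adopted is, in the high state, either an unlikely sight or about to adopt. Only strong evidence can induce an agent to move before such a neighbor, so few mistakes are made. In the earlier part, we show that the probability of having adopted grows geometrically, at a rate that does not depend on $\delta$. This probability must therefore be tiny, except near the end of that part.

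To prove geometric growth, we compare an agent's decision with that of a randomly chosen neighbor, separately for each number $k$ of adoptions she has seen. A difficulty is that she uses a different threshold for each $k$, since the option value of waiting depends on how many neighbors remain. However, the threshold falls with $k$ while the likelihood ratio of $k$ rises. These opposite monotonicities provide a single weighting of the two states under which all the comparisons point the same way.

\section{Conclusion}

Mutual observation does not prevent learning in symmetric equilibria on regular trees of degree at least three. Mistakes have probability of order $1-\delta$, although delay consumes a fixed share of the surplus.

We have not treated asymmetric equilibria on undirected trees. Proposition~\ref{prop:tight} suggests that a result for them would have to concern most agents rather than all. Undirected networks with cycles also remain open, including the ladder proposed by \citet{HPT}.

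\begin{thebibliography}{99}

\bibitem[Acemoglu et~al.(2011)]{ADLO}
D.~Acemoglu, M.~A. Dahleh, I.~Lobel, and A.~Ozdaglar. Bayesian learning in social networks. \emph{Review of Economic Studies}, 78(4):1201--1236, 2011.

\bibitem[Banerjee and Fudenberg(2004)]{BF}
A.~Banerjee and D.~Fudenberg. Word-of-mouth learning. \emph{Games and Economic Behavior}, 46(1):1--22, 2004.

\bibitem[Board and Meyer-ter-Vehn(2021)]{BMV}
S.~Board and M.~Meyer-ter-Vehn. Learning dynamics in social networks. \emph{Econometrica}, 89(6):2601--2635, 2021.

\bibitem[Chamley(2004)]{Chamley}
C.~Chamley. Delays and equilibria with large and small information in social learning. \emph{European Economic Review}, 48(3):477--501, 2004.

\bibitem[Chamley and Gale(1994)]{CG}
C.~Chamley and D.~Gale. Information revelation and strategic delay in a model of investment. \emph{Econometrica}, 62(5):1065--1085, 1994.

\bibitem[Gittins(1979)]{Gittins}
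J.~C. Gittins. Bandit processes and dynamic allocation indices. \emph{Journal of the Royal Statistical Society B}, 41(2):148--177, 1979.

\bibitem[Glicksberg(1952)]{Glicksberg}
I.~L. Glicksberg. A further generalization of the Kakutani fixed point theorem, with application to Nash equilibrium points. \emph{Proceedings of the American Mathematical Society}, 3(1):170--174, 1952.

\bibitem[Hann-Caruthers et~al.(2024)Hann-Caruthers, Pan, and Tamuz]{HPT}
W.~Hann-Caruthers, M.~Pan, and O.~Tamuz. Network and timing effects in social learning. arXiv:2412.07061, 2024.

\bibitem[Kanoria and Montanari(2011)]{KM}
Y.~Kanoria and A.~Montanari. Majority dynamics on trees and the dynamic cavity method. \emph{Annals of Applied Probability}, 21(5):1694--1748, 2011.

\bibitem[Kanoria and Tamuz(2011)]{KT}
Y.~Kanoria and O.~Tamuz. Efficient Bayesian social learning on trees. arXiv:1102.1398, 2011.

\bibitem[Kesten(1959)]{Kesten}
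H.~Kesten. Symmetric random walks on groups. \emph{Transactions of the American Mathematical Society}, 92:336--354, 1959.

\bibitem[Lyons and Nazarov(2011)]{LN}
R.~Lyons and F.~Nazarov. Perfect matchings as IID factors on non-amenable groups. \emph{European Journal of Combinatorics}, 32(7):1115--1125, 2011.

\bibitem[Milgrom and Weber(1985)]{MW}
P.~R. Milgrom and R.~J. Weber. Distributional strategies for games with incomplete information. \emph{Mathematics of Operations Research}, 10(4):619--632, 1985.

\bibitem[Mossel et~al.(2015)]{MST}
E.~Mossel, A.~Sly, and O.~Tamuz. Strategic learning and the topology of social networks. \emph{Econometrica}, 83(5):1755--1794, 2015.

\end{thebibliography}

\appendix

\section{Preliminary observations}

From now on $\eps=1-\delta$. We often use the identity
\begin{equation}\label{eq:flow}
\delta^\rho=\eps\sum_{t\ge0}\delta^t\ind{\rho\le t}.
\end{equation}
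The positive constants $c$ and $C$ may change from line to line. They depend only on the network and the signal distribution.

\begin{lemma}\label{lem:basic}
In every equilibrium, $U(\tau_i)\ge\Delta$, $\P_H[\tau_i=t]\ge\P_L[\tau_i=t]$ for all finite $t$, and $\P_L[\tau_i=\infty]\ge\Delta$.
\end{lemma}

\begin{proof}
Adopting in period $0$ if $Z_i>1$, and otherwise never, achieves $\Delta$. The second claim holds because the agent could replace every adoption at time $t$ by never adopting. It implies that
\[
\P_L[\tau_i=\infty]\ge\sum_t\big(\P_H[\tau_i=t]-\P_L[\tau_i=t]\big)\ge U(\tau_i).\qedhere
\]
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:mix}]
Let $B_\theta=\E_\theta|\delta^\rho-\delta^{\rho'}|$ and $q_\theta=\P_\theta[Z_i>1]$. The numbers $e_-=U(\tau_i)-U(\rho\wedge\rho')$ and $e_+=U(\tau_i)-U(\rho\vee\rho')$ are nonnegative. Their sum is $2U(\tau_i)-U(\rho)-U(\rho')$, and $e_+-e_-=B_H-B_L$.

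The rule that equals $\rho\wedge\rho'$ if $Z_i>1$ and $\rho\vee\rho'$ otherwise achieves $U(\rho\vee\rho')+q_HB_H-q_LB_L$. Hence
\[
e_+\ge q_HB_H-q_LB_L=\Delta B_L+q_H(e_+-e_-)=\Delta B_H+q_L(e_+-e_-).
\]
Thus $\Delta B_L$ and $\Delta B_H$ are both at most $e_++e_-$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:var}]
By Lemma~\ref{lem:basic}, $\E_HD_i-\E_LD_i\ge\Delta$. Let $v$ be the midpoint of these two means. The same lemma gives $\P_L[0<D_i\le v]\le\P_H[0<D_i\le v]$, and so
\[
2(1-p_i)=\P_H[D_i=0]+\P_L[D_i>0]\le\P_H[D_i\le v]+\P_L[D_i>v].
\]
Chebyshev's inequality gives the first claim. For the second, independence gives $\Var_\theta D_i\le\E_\theta(D_i-D')^2\le\E_\theta|D_i-D'|$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:exist}]
A \emph{plan} maps each finite history of an agent's neighbors to ``adopt'' or ``wait''. Plans form a compact metrizable space. As in \citet{MW}, represent a strategy by the joint distribution of the private belief and the plan. These distributions form a convex, weakly compact set, and conditioning on the state reweights them by the continuous functions $2\pi$ and $2(1-\pi)$.

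Let $u(\nu,\mu)$ be the payoff from using $\nu$ when everyone else uses $\mu$. The contribution of adoption before period $t$ depends on finitely many coordinates of finitely many conditionally independent plans, and the remainder is at most $\delta^t$ in absolute value. So $u$ is continuous, and it is affine in $\nu$. The best response correspondence thus has a closed graph and nonempty convex values, and has a fixed point by \citet{Glicksberg}.

On the undirected tree, apply this argument to the strategies that are invariant under permutations of the neighbors. If $\mu$ is invariant, then averaging a best response over permutations gives an invariant best response.
\end{proof}

\section{Proofs for directed networks}

\begin{proof}[Proof of Theorem~\ref{thm:directed}]
The bound is trivial for $\delta<1/2$, so assume $\delta\ge1/2$. Let $j\ne j'$ be children of $i$. Then $\tau_j+1$ and $\tau_{j'}+1$ are rules of $i$ that do not depend on $s_i$, and $D_j$ and $D_{j'}$ are conditionally independent. By Lemmas~\ref{lem:mix} and~\ref{lem:var},
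\[
1-p_j\le\frac{4}{\delta\Delta^3}\big(2U(\tau_i)-\delta U(\tau_j)-\delta U(\tau_{j'})\big).
\]
Let $u_k=\E[U(\tau_{i_k})]\in[0,1]$. Averaging over ordered pairs of children of $i_k$ gives $\E[1-p_{i_{k+1}}]\le16\Delta^{-3}(u_k-\delta u_{k+1})$. The result follows since $\sum_{k<n}(u_k-\delta u_{k+1})\le1+n\eps$. For symmetric equilibria, let $n\to\infty$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:tight}]
A pure strategy is a pair of plans, one for each signal. These pairs form a compact space, and payoffs are continuous in the profile. For each $n$, let the agents beyond layer $n$ never adopt, and assign a common pure best response to the agents in each of layers $n,n-1,\dots,0$ in turn. A subsequential limit of these profiles is a pure equilibrium in which strategies depend only on the layer.

Call a layer \emph{hasty} if its agents adopt in period $0$ when their signal is high. These agents have $1-p_i\ge(1-q)/2$. In other layers nobody adopts in period $0$.

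Choose an integer $t\le C/\eps$ with $\delta^t<\Delta$, and suppose that none of layers $j,\dots,j+t-1$ is hasty. We claim that for each $u<t$, nobody in layers $j,\dots,j+t-1-u$ adopts by period $u$. This holds for $u=0$. If it holds for $u-1$, then these agents know only their own signals in period $u$. Adopting then is strictly worse than adopting in period $0$ if the signal is high, and strictly worse than never adopting if it is low. This proves the claim. An agent $i$ in layer $j$ therefore has $U(\tau_i)\le\delta^t<\Delta$, contradicting Lemma~\ref{lem:basic}.

So any $t$ consecutive layers include a hasty one. Restricting the equilibrium to a subtree, we may assume that layer $1$ is hasty. Then at least $\max\{1,\lfloor n/t\rfloor\}\ge(1+n/t)/3$ of layers $1,\dots,n$ are hasty.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:cayley}]
Assume $\delta\ge1/2$, and let $o$ be the identity of $\Gamma$. By acyclicity, for each $g\in S$ the time $\tau_g+1$ is a rule of $o$ that does not depend on $s_o$. By symmetry it achieves $\delta U(\tau_o)$. Lemma~\ref{lem:mix} gives $\E_\theta|D_g-D_{g'}|\le C\eps$ for all $g,g'\in S$.

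Cyclic groups are amenable, so we can choose $g\ne g'$ in $S$. By acyclicity we can order them so that no directed path leads from $g'$ to $g$. Translating by $g^{-1}$, we obtain an agent $j$ such that $D_j$ does not depend on $s_o$ and $\E_\theta|D_o-D_j|\le C\eps$ in both states.

Let $\rho_s$ be the rule under which $o$ behaves as if her signal were $s$. The law of $s_o$ in state $H$ is at least $a/(1-a)$ times its law in state $L$. Hence the average of $\sum_\theta\E_\theta|\delta^{\rho_s}-D_j|$, with $s$ drawn from the latter law, is at most $C\eps$. So for some fixed $s$ we have $\E_\theta|\delta^{\rho_s}-D_o|\le C\eps$ in both states, and in particular $U(\rho_s)\ge U(\tau_o)-C\eps$. Applying Lemma~\ref{lem:mix} to $\rho_s$ and $\tau_g+1$ yields
\[
\E_\theta|D_o-D_g|\le C\eps
\]
for all $g\in S$, and by translation for all $g\in S^{-1}$.

We now use the following fact (\citealp{Kesten}; \citealp[Corollary~2.2]{LN}). If $\Gamma$ is nonamenable, there is a $\varrho<1$ such that, whenever $(F_i)_{i\in\Gamma}$ is a square integrable, translation equivariant function of i.i.d.\ uniform variables indexed by $\Gamma$, the average of $\mathrm{Cov}(F_o,F_g)$ over $g\in S\cup S^{-1}$ is at most $\varrho\,\Var F_o$. Conditional on $\theta$, the process $(D_i)$ has this form. Thus
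\[
2(1-\varrho)\Var_\theta D_o\le\max_{g\in S\cup S^{-1}}\E_\theta(D_o-D_g)^2\le C\eps,
\]
and Lemma~\ref{lem:var} completes the proof.
\end{proof}

\section{Thresholds on the undirected tree}

For the rest of the paper, fix $d\ge3$, a symmetric equilibrium on the undirected $d$-regular tree, and an agent with signal $s$, private odds $Z$ and adoption time $\tau$. Put $m=d-1$ and label her neighbors $1,\dots,d$. The times $\sigma_1,\dots,\sigma_d$ depend on disjoint branches of the tree, so they and $s$ are conditionally independent. Neighbor $j$ is \emph{silent} in period $t$ if $\sigma_j\ge t$.

Let $\sigma$ be the time at which the agent would adopt if neighbor $d$ never did. It is a function of $(s,\sigma_1,\dots,\sigma_m)$, and by symmetry it has the same conditional laws as each $\sigma_j$. By construction,
\begin{equation}\label{eq:couple}
\tau\wedge(t+1)=\sigma\wedge(t+1)\quad\text{on the event }\{\sigma_d\ge t\}.
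\end{equation}
In particular,
\begin{equation}\label{eq:two}
\P_\theta[\tau\le t]\le2\,\P_\theta[\sigma\le t].
\end{equation}
We use the notation
\begin{align*}
h_t&=\P_H[\sigma=t], & x_t&=\P_H[\sigma<t], & \bar x_t&=1-x_t, & r_t&=h_t/l_t,\\
l_t&=\P_L[\sigma=t], & y_t&=\P_L[\sigma<t], & \bar y_t&=1-y_t, & \kappa_t&=\bar x_t/\bar y_t,
\end{align*}
where ratios are used only when their denominators are positive. An event determined by finitely many signals is null in one state if and only if it is null in the other. If $n$ neighbors are silent in period $t$, the agent's posterior odds are
\[
\Lambda_t=Z\,\kappa_t^{\,n}\prod_{j:\,\sigma_j<t}r_{\sigma_j}.
\]

Suppose $\bar x_t>0$. For a stopping time $\rho>t$ that is based only on $n$ given neighbors, let
\[
c_\theta(\rho)=\E_\theta\big[1-\delta^{\rho-t}\,\big|\,\text{these $n$ neighbors are silent in period }t\big]\in[\eps,1],
\]
and define
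\begin{equation}\label{eq:index}
\lambda_n(t)=\max_{\rho>t}\frac{c_L(\rho)}{c_H(\rho)} .
\end{equation}
The maximum exists because plans form a compact space on which $c_\theta$ is continuous. Since $\rho=\infty$ is allowed and neighbors can be ignored,
\[
1=\lambda_0(t)\le\lambda_1(t)\le\dots\le\lambda_d(t).
\]

For an agent with odds $\Lambda$ and $n$ silent neighbors, the gain from continuing with $\rho$ instead of adopting in period $t$ is $\delta^t\big(c_L(\rho)-\Lambda c_H(\rho)\big)/(1+\Lambda)$. So adopting is optimal if and only if $\Lambda\ge\lambda_n(t)$, and waiting is optimal if and only if $\Lambda\le\lambda_n(t)$. In equilibrium the agent's choices are almost surely optimal.

\begin{lemma}\label{lem:mono}
We have $h_0>l_0$. For all $t$, $\bar x_t>0$, $h_t\ge l_t$ and
\begin{equation}\label{eq:adopters}
h_t\bar x_t\ge\lambda_1(t)\,l_t\bar y_t .
\end{equation}
Moreover, $\tau\le\sigma$ almost surely, and $\bar y_\infty=\P_L[\sigma=\infty]\ge\Delta$.
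\end{lemma}

\begin{proof}
By \eqref{eq:two} and Lemma~\ref{lem:basic}, there is a first $t$ with $h_t>0$. No neighbor adopts before $t$, so the event $\{\tau=t\}=\{\sigma=t\}$ depends only on $s$. It lies between $\{Z>\lambda_d(t)\}$ and $\{Z\ge\lambda_d(t)\}$. As $\lambda_d(t)\ge1$ and $\P[Z>1]>0$, we get $h_t>l_t$. Moving these adoptions to period $0$ would raise $U$ by $(1-\delta^t)(h_t-l_t)$, so $t=0$.

We proceed by induction on $t$. If $h_u\ge l_u$ for all $u<t$, with $t\ge1$, then $\bar y_t-\bar x_t\ge h_0-l_0>0$. So $\bar y_t>0$, and hence $0<\bar x_t<\bar y_t$. For $t=0$ we have $\bar x_0=\bar y_0=1$. The event $\{\sigma=t,\sigma_d\ge t\}$ is known to the agent in period $t$. On it she adopts while a neighbor is silent, so $\Lambda_t\ge\lambda_1(t)$. Integrating with respect to $\P_L$ gives \eqref{eq:adopters}, and hence $h_t\ge l_t$. In particular,
\begin{equation}\label{eq:news}
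r_u\ge1>\kappa_t\qquad\text{whenever $h_u>0$ and } t\ge1 .
\end{equation}

Suppose $\sigma=t$. If $\sigma_d\ge t$, then $\tau=t$. Since $\{\sigma_d\ge t\}$ has positive probability and is conditionally independent of $(s,\sigma_1,\dots,\sigma_m)$, almost surely on $\{\sigma=t\}$ the odds computed as if $d$ were silent reach the corresponding threshold. If in fact $\sigma_d<t$, the odds are strictly higher by \eqref{eq:news} and the threshold is no higher, so $\tau\le t$. Thus $\tau\le\sigma$, and $\bar y_\infty\ge\Delta$ by Lemma~\ref{lem:basic}.
\end{proof}

The next lemma adapts the argument against spontaneous adoption in \citet[Proposition~1]{HPT}. In the setting of \eqref{eq:index}, let $\rho^*$ be the period after the first of the $n$ neighbors adopts, with $\rho^*=\infty$ if none does. By \eqref{eq:flow},
\begin{equation}\label{eq:star}
c_H(\rho^*)=\eps\sum_{u\ge t}\delta^{u-t}(\bar x_u/\bar x_t)^n,\qquad
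c_L(\rho^*)=\eps\sum_{u\ge t}\delta^{u-t}(\bar y_u/\bar y_t)^n\ge\Delta^d .
\end{equation}

\begin{lemma}\label{lem:spont}
\emph{(i)} The maximum in \eqref{eq:index} is attained by some $\rho\ge\rho^*$. In particular, this maximizer has $c_H(\rho)\ge c_H(\rho^*)$ and $c_L(\rho)\ge\Delta^d$.

\emph{(ii)} Almost surely, if $\sigma=t+1$ then $\sigma_j=t$ for some $j\le m$. In particular, $h_{t+1}\le mh_t$.
\end{lemma}

\begin{proof}
Consider an agent with odds $\Lambda$ and $n$ silent neighbors in period $u-1$, for whom waiting is optimal. Suppose that if none of them adopts in that period, her odds become $\Lambda'$ and adopting in period $u$ is optimal. We claim that $\Lambda'=\lambda_n(u)=1$.

Indeed, $\Lambda'\ge\lambda_n(u)\ge1$. By \eqref{eq:news}, every other continuation has higher odds and no higher threshold, so adopting in period $u$ is optimal after all continuations. Waiting is therefore worth $\delta$ times as much as adopting in period $u-1$. Since waiting is optimal, $\Lambda\le1$. But $\Lambda$ is an average of the possible odds in period $u$, so $\Lambda\ge\Lambda'$. The claim follows.

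(i) A maximizer $\rho$ is an optimal continuation for an agent with odds $\lambda_n(t)$, and so remains optimal at every later history that it reaches with positive probability. If it stops while all $n$ neighbors are still silent, then by the claim her odds at that point are $1$. Never stopping after that history gives the same payoff, so the modified rule is also a maximizer, and it is at least $\rho^*$.

(ii) Suppose not, and put $u=t+1$. Intersecting with $\{\sigma_d\ge u\}$, the claim applies with some $n\ge1$, so $\lambda_1(u)=1$. On the other hand $h_u>0$, so $h_u/\bar x_u>l_u/\bar y_u$ by \eqref{eq:news}. Consider stopping in period $u+1$ if a given silent neighbor adopts in period $u$, and never otherwise. This shows that
\[
\lambda_1(u)\ge\frac{1-\delta l_u/\bar y_u}{1-\delta h_u/\bar x_u}>1,
\]
a contradiction.
\end{proof}

From now on, maximizers in \eqref{eq:index} are chosen as in (i). Define
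\[
\zeta_t=\eps\sum_{u\ge t}\delta^{u-t}\bar x_u,\qquad w_0=\frac{\Delta^{d+1}}{d+2}.
\]
Note that $\zeta_t\le\bar x_t$, and that $\zeta_t-\zeta_{t+1}=\eps(\bar x_t-\zeta_{t+1})\in[0,\eps]$.

\begin{lemma}\label{lem:bounds}
Let $\delta\ge1/2$. For all $t$ and all $n\le d$,
\[
\lambda_n(t)\le\zeta_t^{-d},\qquad h_t\ge(\Delta/\zeta_t)\,l_t,\qquad h_t\ge(1+w_0)\,l_t .
\]
\end{lemma}

\begin{proof}
By \eqref{eq:star} and Jensen's inequality, $c_H(\rho^*)\ge\zeta_t^n\ge\zeta_t^d$. With Lemma~\ref{lem:spont}(i), this gives the first bound. For the others, assume $l_t>0$. Using $\rho^*$ to bound $\lambda_1(t)$ from below in \eqref{eq:adopters},
\[
r_t\ge\frac{\eps}{\zeta_t}\sum_{u\ge t}\delta^{u-t}\bar y_u=1+\frac{\eps}{\zeta_t}\sum_{u\ge t}\delta^{u-t}(x_u-y_u).
\]
The middle expression is at least $\Delta/\zeta_t$. Since $x_u-y_u$ is nonnegative and nondecreasing, the last is at least $1+w$, where $w=\eps\sum_{u\ge0}\delta^u(x_u-y_u)$.

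It remains to show that $w\ge w_0$. Let $\rho$ attain $\lambda=\lambda_d(0)$. The total variation distance between the two conditional laws of $\sigma_j\wedge u$ is $x_u-y_u$, so $\P_H[\rho\le u]-\P_L[\rho\le u]\le d(x_u-y_u)$. By \eqref{eq:flow}, $c_L(\rho)-c_H(\rho)\le dw$, and therefore $1-1/\lambda\le dw\Delta^{-d}$. As $w\ge\delta(h_0-l_0)$,
\[
2w\ge h_0/\lambda-l_0=\E_L[(Z/\lambda-1)^+]\ge\Delta-(1-1/\lambda)\ge\Delta-dw\Delta^{-d}.
\]
Hence $w\ge w_0$.
\end{proof}

\section{Proof of the upper bound in Theorem~\ref{thm:main}}

The upper bound is trivial when $\eps$ is bounded away from zero, so we may take $\eps$ small.

\subsection{Adoption is rare in the low state}

\begin{lemma}\label{lem:growth}
Fix $\gamma\in(0,1)$ and let $g=\frac14w_0\Delta\gamma^{2d+1}$. If $\eps$ is small enough, depending only on $\gamma$, $d$ and $\Delta$, then $x_{t+1}\ge(1+g)x_t$ whenever $\zeta_t\ge\gamma$.
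\end{lemma}

\begin{proof}
We use induction on $t$. The case $t=0$ holds since $x_0=0$. Let $t\ge1$ with $\zeta_t\ge\gamma$. As $\zeta$ is nonincreasing, the induction hypothesis gives $x_u\le(1+g)^{u-t}x_t$ for $u\le t$.

Let $A=\ind{\sigma\le t}$, let $K$ be the number of $j\le m$ with $\sigma_j<t$, and let $Y$ be the likelihood ratio of $(s,\sigma_1\wedge t,\dots,\sigma_m\wedge t)$. For $k=0,\dots,m$ put
\[
\alpha_k=\frac{\P_H[K=k]}{\P_L[K=k]}=\Big(\frac{x_t}{y_t}\Big)^k\kappa_t^{m-k},\qquad
\beta_k=\frac{\lambda_{d-k}(t)}{\kappa_t}.
\]
By Lemma~\ref{lem:bounds}, and since $\gamma\le\kappa_t\le1$,
\[
\alpha_0\le1,\qquad\alpha_{k+1}\ge(1+w_0)\alpha_k,\qquad1\le\beta_m\le\dots\le\beta_0\le\gamma^{-d-1}.
\]
When $d$ is silent, the agent's odds are $Y\kappa_t$ and she has $d-K$ silent neighbors. Hence $A=1$ almost surely on $\{Y>\beta_K\}$. She may also have adopted earlier and now have $Y<\beta_K$. We measure this by
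\[
R=\E_L\big[(\beta_K-Y)^+A\big].
\]

\emph{Step 1: $R\le gx_t$.} Modify the rule $\tau\vee t$ as follows. On the event $\{A=1,\ \sigma_d\ge t,\ Y<\beta_K\}$, instead of adopting in period $t$, continue with the maximizer $\rho$ for $\lambda_{d-K}(t)$. This raises $U$ by
\[
\delta^t\,\bar y_t\,\E_L\big[c_L(\rho)(1-Y/\beta_K)^+A\big]\ge\delta^t(\Delta\gamma)^{d+1}R .
\]
Since $\tau$ is optimal, the increase is at most $U(\tau)-U(\tau\vee t)$. By \eqref{eq:flow} and \eqref{eq:two}, this is at most $2\eps\sum_{u<t}\delta^ux_{u+1}$. For small $\eps$ we have $\delta(1+g)\ge1+g/2$, and so
\[
(\Delta\gamma)^{d+1}R\le2\eps(1+g)x_t\sum_{k\ge1}\big(\delta(1+g)\big)^{-k}\le\frac{8\eps}{g}\,x_t .
\]
Thus $R\le gx_t$ when $\eps$ is small.

\emph{Step 2: a comparison for each $k$.} Define the affine functions
\[
\phi_k(z)=\E_L\Big[\big((Y-z)(A-k/m)+(\beta_k-Y)^+A\big)\ind{K=k}\Big].
\]
Since $\E_\theta[A-K/m]=\P_\theta[\sigma\le t]-\P_\theta[\sigma<t]$,
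\begin{equation}\label{eq:sumphi}
\sum_{k=0}^m\phi_k(z)=h_t-zl_t+R .
\end{equation}
On $\{K=k\}$ we have, for every $q\in[0,1]$,
\begin{equation}\label{eq:pointwise}
(Y-\beta_k)(A-q)+(\beta_k-Y)^+A=(1-q)(Y-\beta_k)^++q(\beta_k-Y)^+\ge0 .
\end{equation}
Taking $q=k/m$ shows that $\phi_k(\beta_k)\ge0$. Next take $q=\E_L[A\mid K=k]$. As $\alpha_k=\E_L[Y\mid K=k]$, the variables $(Y-\alpha_k)(A-k/m)$ and $(Y-\beta_k)(A-q)$ have the same conditional mean, namely the conditional covariance of $Y$ and $A$. So $\phi_k(\alpha_k)\ge0$ too. Hence $\phi_k\ge0$ on the closed interval $I_k$ with endpoints $\alpha_k$ and $\beta_k$.

For $k=1$ there is a strict gain. Write $Y=ZW$, where $(W,K)$ is conditionally independent of $Z$. For every real $v$ we have $\E_L|Z-v|\ge\Delta$: the integrand is at least $(Z-1)^+$ if $v\le1$, and at least $(1-Z)^+$ if $v\ge1$. Since $m\ge2$, \eqref{eq:pointwise} with $q=1/m$ gives
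\begin{equation}\label{eq:gain}
\phi_1(\beta_1)\ge\frac1m\E_L\big[|Y-\beta_1|\ind{K=1}\big]\ge\frac\Delta m\E_L\big[W\ind{K=1}\big]=\Delta x_t\bar x_t^{\,m-1}\ge\Delta\gamma^dx_t .
\end{equation}

\emph{Step 3: a common point.} Let
\[
z=\min\Big\{\beta_1,\ \min_{2\le j\le m}(\alpha_j\vee\beta_j)\Big\}\ge1 .
\]
We check that $z\in I_k$ for all $k$. We have $z\le\alpha_k\vee\beta_k$, by definition for $k\ge2$, and because $z\le\beta_1\le\beta_k$ for $k\le1$. As $\alpha$ is increasing and $\beta$ is nonincreasing, $\alpha_j\vee\beta_j\ge\alpha_k\wedge\beta_k$ for all $j,k$. Also $\beta_1\ge\beta_k$ for $k\ge1$, and $\beta_1\ge1\ge\alpha_0$. So $z\ge\alpha_k\wedge\beta_k$.

Either $z=\beta_1$, or $\beta_1>z\ge\alpha_2\ge(1+w_0)\alpha_1$. In the second case $z$ is a convex combination of $\alpha_1$ and $\beta_1$ in which $\beta_1$ has weight
\[
\frac{z-\alpha_1}{\beta_1-\alpha_1}\ge\frac{w_0}{1+w_0}\cdot\frac z{\beta_1}\ge\frac{w_0}2\gamma^{d+1}.
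\]
In both cases \eqref{eq:gain} gives $\phi_1(z)\ge2gx_t$. By \eqref{eq:sumphi}, $h_t+R\ge2gx_t$, and by Step~1, $h_t\ge gx_t$.
\end{proof}

\begin{lemma}\label{lem:rare}
As $\delta\to1$, $y_\infty=\P_L[\sigma<\infty]$ tends to $0$, uniformly over symmetric equilibria.
\end{lemma}

\begin{proof}
Fix $\gamma$, take $g$ and $\eps$ as in Lemma~\ref{lem:growth}, and let $n=\lfloor\gamma/\eps\rfloor$. If $\zeta_t\ge2\gamma$, then $\zeta_{t+n}\ge\gamma$, and so $y_{t+1}\le x_{t+1}\le(1+g)^{-n}$. The periods with $\zeta_t\ge2\gamma$ form an initial segment, so together they contribute at most $(1+g)^{-n}$ to $y_\infty$. In all other periods $l_t\le2\gamma h_t/\Delta$, by Lemma~\ref{lem:bounds}. Thus $y_\infty\le(1+g)^{-n}+2\gamma/\Delta$. Let $\eps\to0$ and then $\gamma\to0$.
\end{proof}

\subsection{The rate}\label{app:rate}

Let $J_t$ be the number of $j\le d$ with $\sigma_j<t$. For $k=1,2$ let $\rho_k$ be the first $t$ with $J_t\ge k$, and let
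\[
e_k=\big(U(\tau)-U(\rho_k)\big)/\eps\ge0 .
\]
For a sequence of events $(E_t)$, write
\[
\langle E_t\rangle_\theta=\sum_t\delta^t\,\P_\theta[E_t],\qquad\langle E_t\rangle=\langle E_t\rangle_H-\langle E_t\rangle_L,
\]
so that $U(\rho)=\eps\langle\rho\le t\rangle$. Put $M=\sum_t\delta^ty_t<\infty$ and $\eta=d^2y_\infty M$. Union bounds give $\langle J_t\ge1\rangle_L\le dM$ and $\langle J_t\ge2\rangle_L\le\eta$. Deviating to $\tau\wedge\rho_k$ is unprofitable, which means that $\langle\tau>t,J_t\ge k\rangle\le0$. Therefore
\begin{equation}\label{eq:hasten}
\langle\tau>t,J_t\ge1\rangle_H\le dM,\qquad\langle\tau>t,J_t\ge2\rangle_H\le\eta .
\end{equation}

\begin{lemma}\label{lem:count}
$e_1+e_2\le d+3d\eta$.
\end{lemma}

\begin{proof}
By \eqref{eq:couple} and symmetry, $\P_\theta[\tau\le t,\sigma_j\ge t]=\P_\theta[\sigma\le t]\,\P_\theta[\sigma\ge t]$ for each neighbor $j$. Also $\E_\theta[J_t(d-J_t)]=dm\,\P_\theta[\sigma<t]\,\P_\theta[\sigma\ge t]$. So the variable
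\[
\psi_t=(d-J_t)\big(\ind{\tau\le t}-J_t/m\big)
\]
satisfies the counting identity $\E_\theta\psi_t=d\,\P_\theta[\sigma=t]\,\P_\theta[\sigma\ge t]$. It follows that
\begin{equation}\label{eq:count}
\sum_t\delta^t(\E_H\psi_t-\E_L\psi_t)\le d .
\end{equation}
Define
\begin{align*}
P_0&=\langle\tau\le t,J_t=0\rangle,& P_1&=\langle\tau\le t,J_t=1\rangle,\\
Q_1&=\langle\tau>t,J_t=1\rangle,& Q_2&=\langle\tau>t,J_t\ge2\rangle .
\end{align*}
The events $\{J_t=0\}$ and $\{J_t=1\}$ contribute $dP_0+(m-1)P_1-Q_1$ to the left side of \eqref{eq:count}. Since $-d\ind{\tau>t}\le\psi_t\le d$, the events $\{J_t\ge2\}$ contribute at least $-2d\eta$, by \eqref{eq:hasten} and the bound on $\langle J_t\ge2\rangle_L$. Hence
\[
dP_0+(m-1)P_1-Q_1\le d+2d\eta .
\]
Now $e_1=P_0-Q_1-Q_2$ and $e_2=P_0+P_1-Q_2$. Furthermore $Q_2\ge-\eta$, and $\eps P_0=U(\tau)-U(\tau\vee\rho_1)\ge0$. As $m\ge2$,
\[
e_1+e_2\le e_1+(m-1)e_2=mP_0+(m-1)P_1-Q_1-mQ_2\le d+3d\eta.\qedhere
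\]
\end{proof}

\begin{proof}[Proof of the upper bound]
We have $\E_\theta|\delta^{\rho_1}-\delta^{\rho_2}|=\eps\langle J_t=1\rangle_\theta$. So Lemmas~\ref{lem:mix} and~\ref{lem:count} give, in both states,
\begin{equation}\label{eq:one}
\Delta\langle J_t=1\rangle_\theta\le d+3d\eta .
\end{equation}
Since $\P_L[J_t=1]=d\,y_t\bar y_t^{\,m}\ge d\Delta^my_t$, the low state yields $\Delta^dM\le1+3d^2y_\infty M$. By Lemma~\ref{lem:rare}, $3d^2y_\infty\le\Delta^d/2$ for small $\eps$. Hence $M\le2\Delta^{-d}$, and $\eta$, $e_1$ and $e_2$ are at most $C$. In the high state, \eqref{eq:one} now yields $\sum_t\delta^tx_t\bar x_t^{\,m}\le C$.

Let $D=\delta^\tau$, and let $D'$ be a conditionally independent copy. By \eqref{eq:flow} and \eqref{eq:two},
\begin{equation}\label{eq:concL}
\E_L|D-D'|\le2\E_LD\le4\eps M/\delta\le C\eps .
\end{equation}
In the high state, $\P_H[\tau\le t]\le2(h_t+x_t)$ and $\P_H[\tau>t]\le\bar x_t^{\,d}+\P_H[\tau>t,J_t\ge1]$. Using \eqref{eq:hasten},
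\begin{equation}\label{eq:concH}
\begin{aligned}
\E_H|D-D'|&=2\eps\sum_t\delta^t\,\P_H[\tau\le t]\,\P_H[\tau>t]\\
&\le2\eps\Big(2+2\sum_t\delta^tx_t\bar x_t^{\,m}+dM\Big)\le C\eps .
\end{aligned}
\end{equation}
By Lemma~\ref{lem:var}, $1-p_i\le C\eps$.
\end{proof}

\section{Proof of the lower bound in Theorem~\ref{thm:main}}

First suppose $\delta\le\bar\delta$ for a fixed $\bar\delta<1$. We argue as in \citet[Proposition~2]{HPT}. Choose $t$ with $\bar\delta^t\le\Delta/2$. By Lemma~\ref{lem:basic}, $\P_H[\tau<t]\ge\Delta/2$. This event depends on a bounded number of bounded signals, so its probability in the low state is also bounded below.

We may therefore take $\eps$ small. Since $\tau\le\sigma$, we have $y_\infty\le2(1-p_i)\le C\eps$, and it suffices to show that $y_\infty\ge c\eps$.

Let $\mu_t=\lambda_m(t)/\kappa_t^m$. Consider an agent who is still waiting in period $t+1$ and has seen exactly one adoption, which occurred in period $t$. She adopts if $Zr_t>\mu_{t+1}$, and only if $Zr_t\ge\mu_{t+1}$.

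\begin{lemma}\label{lem:mu}
For all $t$,
\[
\eps\sum_{u\ge t}\delta^{u-t}\bar x_u^{\,m}\le\frac1{\mu_t}\le\frac1{\mu_{t+1}}+\eps\Delta^{-2d}.
\]
\end{lemma}

\begin{proof}
The first inequality follows from Lemma~\ref{lem:spont}(i) and \eqref{eq:star}. For the second, let $\rho$ attain $\lambda_m(t+1)$, and put $V_H=\bar x_{t+1}^{\,m}c_H(\rho)$ and $V_L=\bar y_{t+1}^{\,m}c_L(\rho)$. Then $\mu_{t+1}=V_L/V_H$ and $\Delta^{2d}\le V_L\le\bar y_t^{\,m}$. Starting from period $t$, consider stopping in period $t+1$ if one of the $m$ neighbors adopts in period $t$, and otherwise following $\rho$. This shows that
\[
\mu_t\ge\frac{\eps\bar y_t^{\,m}+\delta V_L}{\eps\bar x_t^{\,m}+\delta V_H}\ge\frac{V_L}{\eps+V_H}.\qedhere
\]
\end{proof}

\begin{proof}[Proof of the lower bound]
Choose $\xi>1$ with $q=\P_L[Z>\xi^2]>0$. Then choose $\gamma>0$ with
\[
\gamma\le\Delta/4,\qquad\gamma\le(\xi-1)\Delta^{2d},\qquad(1-\gamma)^m>1/\xi .
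\]
Let $t^*$ be the first $t\ge1$ such that $x_t\ge\gamma$ or $\mu_t>\gamma/\eps$. By Lemma~\ref{lem:basic} and \eqref{eq:two}, $\Delta\le2x_t+\delta^t$ for all $t$, so $t^*\le C/\eps$.

\emph{Step 1: $x_{t^*}\ge c$.} This is clear if $x_{t^*}\ge\gamma$. Otherwise, Lemma~\ref{lem:mu} gives $\sum_{u\ge t^*}\delta^{u-t^*}\bar x_u^{\,m}<1/\gamma$. Let $n=\lceil2^d/\gamma\rceil$, and take $\eps$ small enough that $\delta^n\ge1/2$. If $\bar x_{t^*+n}\ge1/2$, the sum would be at least $n2^{-d}\ge1/\gamma$. So $x_{t^*+n}>1/2$. By Lemma~\ref{lem:spont}(ii), $x_{u+1}\le h_0+mx_u\le d\,x_u$ for $u\ge1$. Hence $x_{t^*}\ge d^{-n}/2$.

\emph{Step 2: $l_t>0$ and $r_t\ge\mu_t/\xi$ for all $t<t^*$.} For $t=0$ we have $l_0>0$ and $r_0\ge\lambda_d(0)\ge\mu_0$. Suppose that the claim holds for $t$ and that $t+1<t^*$. Since $\mu_{t+1}\le\gamma/\eps$, Lemma~\ref{lem:mu} gives $\mu_{t+1}\le\xi\mu_t\le\xi^2r_t$. Thus
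\[
q_t=\P_L[Zr_t>\mu_{t+1}]\ge q .
\]

Let $E$ be the event that $\sigma=t+1$, one of $\sigma_1,\dots,\sigma_m$ equals $t$, and the others exceed $t$. When the last two conditions hold, Lemma~\ref{lem:spont}(ii) excludes $1\le\sigma\le t$, so $E$ occurs provided that $\sigma\ne0$ and $Zr_t>\mu_{t+1}$. The event $\{\sigma=0\}$ depends only on $s$, and $l_0\le y_\infty\le C\eps$. Therefore
\begin{equation}\label{eq:follow}
l_{t+1}\ge\P_L[E]\ge m\,l_t\,\bar y_\infty^{\,m-1}(q_t-l_0)\ge(1-C\eps)\,m\,q_t\,l_t>0 .
\end{equation}
On the rest of $\{\sigma=t+1\}$, one of $\sigma_1,\dots,\sigma_m$ equals $t$ and another is at most $t$. So
\[
l_{t+1}\le\P_L[E]+m^2l_ty_\infty\le(1+C\eps)\,\P_L[E].
\]
On $E$, the likelihood ratio of the signal and the $m$ observed histories is $Zr_t\kappa_{t+1}^{m-1}$, which is at least $\mu_{t+1}(1-\gamma)^m$. Hence, for small $\eps$,
\[
r_{t+1}\ge\frac{\P_H[E]}{(1+C\eps)\P_L[E]}\ge\frac{(1-\gamma)^m}{1+C\eps}\,\mu_{t+1}\ge\frac{\mu_{t+1}}\xi .
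\]
The constants do not depend on $t$, so this completes the induction.

\emph{Step 3: $r_t\le C/\eps$ for all $t<t^*$.} Let $t+1<t^*$. By \eqref{eq:follow} and $h_{t+1}\le mh_t$, we have $r_{t+1}\le r_t/((1-C\eps)q_t)$. Put $B=\gamma(1-a)/(a\eps)$. If $r_t>B$, then $Zr_t>\gamma/\eps\ge\mu_{t+1}$ almost surely, so $q_t=1$. In all cases, then,
\[
r_{t+1}\le\frac{\max\{r_t,\,B/q\}}{1-C\eps}.
\]
Since $r_0\le b/(1-b)$ and $t^*\le C/\eps$, the claim follows.

Steps 1 and 3 give $y_\infty\ge\sum_{t<t^*}h_t/r_t\ge c\,\eps\,x_{t^*}\ge c\,\eps$.
\end{proof}

\section{Proof of Theorem~\ref{thm:time}}

\begin{proof}
We may take $\eps$ small. By \eqref{eq:concH} and Jensen's inequality, $\E_H|\delta^\tau-\delta^T|\le C\eps$. By Lemma~\ref{lem:basic}, $\delta^T\ge\Delta$. If $|\tau-T|\ge k$, then
\[
|\delta^\tau-\delta^T|\ge\delta^T(1-\delta^k)\ge\Delta\,\frac{k\eps}{1+k\eps},
\]
and Markov's inequality gives the first claim.

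All limits below are as $\delta\to1$, and are uniform over symmetric equilibria. Let $\bar Z=b/(1-b)$ be the top of the support of $Z$. As $h_0>0$, we have $\lambda_d(0)\le\bar Z$. Since also $\P_L[Z>\lambda_d(0)]\le y_\infty\to0$, it follows that $\lambda_d(0)\to\bar Z$.

For $t=0$ and $n=d$, the rule $\rho^*$ is the rule $\rho_1$ of Appendix~\ref{app:rate}. By Lemma~\ref{lem:spont}(i),
\[
\frac{c_L(\rho_1)}{c_H(\rho_1)}\le\lambda_d(0)\le\frac1{c_H(\rho_1)},
\]
and $c_L(\rho_1)\ge\bar y_\infty^{\,d}\to1$. So $c_H(\rho_1)\to1/\bar Z$, and
\[
U(\rho_1)=c_L(\rho_1)-c_H(\rho_1)\to1-\frac1{\bar Z}=\frac{2b-1}b .
\]
Now $U(\tau)=U(\rho_1)+\eps e_1$ with $0\le e_1\le C$, and $\delta^T=U(\tau)+\E_L[\delta^\tau]$ with $\E_L[\delta^\tau]\le C\eps$ by \eqref{eq:concL}. Thus both $U(\tau)$ and $\delta^T$ tend to $(2b-1)/b$. The theorem follows, since expected utility is $U(\tau)/2$ and $\log(1/\delta)/\eps\to1$.
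\end{proof}

\end{document}
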